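\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\gr}{gr}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{plain}
\newtheorem{result}{Result}[section]
\newtheorem{lemma}[result]{Lemma}

\title{A short proof of the asymptotic formulae\\ for a single-layer graph convolutional network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Using the replica method, Duranthon and Zdeborov\'a expressed the train and test performances of a single-layer graph convolutional network (GCN) through twelve scalar equations, for two attributed stochastic block models (SBMs). We give a short rigorous proof that treats both models at once and applies to the Bernoulli graph itself. Gordon's inequality replaces each of the two random matrices by a cone, on which the twelve equations and the Cauchy--Schwarz inequality identify the minimizer. Neither smoothness nor strong convexity is needed. We also prove that the equations have exactly one solution for the usual classification losses. The formula for the test error is proved for losses of at most quadratic growth, and we show that it is false without a growth condition.
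\end{abstract}

\section{Introduction and related work}
Exact learning curves are known for few graph neural networks. Even with one linear layer, the design matrix is the product of a random graph and of random features. The self-loops tie the two factors together, and the graph is not Gaussian. This article shows that, for convex training, a short argument overcomes these obstacles.

\paragraph{Exact asymptotics for graph convolutions:}
Shi, Pan, Hu and Dokmani\'c \cite{shi} computed the risk of a one-layer GCN trained by ridge regression on the contextual SBM (CSBM). They note that random matrix theory can make this case rigorous, provided one accepts their conjecture that the adjacency matrix may be replaced by a Gaussian one. Duranthon and Zdeborov\'a \cite{dz} treated general convex losses and regularizations, on the CSBM and on the neural-prior SBM (GLM--SBM), and later several steps of convolution \cite{dz2}. Their derivation assumes the same Gaussian equivalence, continues the number of replicas to zero and postulates replica symmetry. We know of no earlier rigorous proof of their main statements, Results 3.1 and 3.2 of \cite{dz}.

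\paragraph{Gaussian comparison and universality:}
The usual rigorous route to such formulae starts from Gordon's inequality \cite{gordon85,gordon88}. Applying it to both a convex problem and its dual is an idea of Stojnic \cite{stojnic} and of Thrampoulidis, Oymak and Hassibi \cite{toh}. It is used in \cite{mm} to obtain empirical distributions, and layer after layer in \cite{bph}. The first-order conditions of the resulting auxiliary problem are related to fixed-point equations in \cite{mh}. On this route one usually reduces the auxiliary problem to a scalar min-max problem and proves that the latter converges. Passing to non-Gaussian matrices then calls for entrywise bounds on the optimizers, as in \cite{hs}.

We borrow two further ideas. Oymak and Tropp \cite{ot} apply Lindeberg's exchange only to the columns that multiply small coordinates. The works \cite{mrsy,cmw,bk} solve fixed-point equations by means of a convex program in a Hilbert space.

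\paragraph{Main contribution:}
We prove the formulae of \cite{dz} by checking them instead of deriving them. A solution of the twelve equations provides a linear form that is non-negative on Gordon's cone and vanishes on a single ray (Lemma~\ref{lem:ray}). This one fact serves for both matrices, for the primal and the dual problem, and for both data models. There is no min-max problem to scalarize. Since the form is linear, it is insensitive to a few large coordinates, so no entrywise bound on the trained network is needed either. Apart from Gordon's comparison theorem, we use only textbook probability and convexity.

\section{Models, setup}
\paragraph{Attributed SBMs:}
There are $N$ nodes, with labels $y_i=\pm1$ and features $X\in\R^{N\times M}$. Let $u\in\R^M$ and $W\in\R^{N\times M}$ have independent standard Gaussian entries. The two models are
\begin{align*}
(\mathrm{CSBM})\qquad & y\text{ uniform and independent of }(u,W), && X=\sqrt{\mu/N}\,yu^T+W,\\
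(\text{GLM--SBM})\qquad & y=\sign(Xu), && X=W.
\end{align*}
Given these variables, the adjacency matrix $A\in\{0,1\}^{N\times N}$ has independent entries. Their law and their rescaling are
\[
\PP(A_{ij}=1)=\frac dN+\frac{\lambda y_iy_j}{\sqrt N}\sqrt{\frac dN\Big(1-\frac dN\Big)},\qquad
\tilde A_{ij}=\frac{A_{ij}-d/N}{\sqrt{(d/N)(1-d/N)}}.
\]
The train set $R$ and the test set $R'$ are disjoint, non-empty, of given sizes and independent of the data. We let $N\to\infty$ with $N/M\to\alpha\in(0,\infty)$ and $|R|/N\to\rho\in(0,1)$, at fixed $\lambda\in\R$ and $\mu\ge0$. As in \cite{dz} the degree is of order $N$: the ratio $d/N$ stays in a compact subset of $(0,1)$.

\paragraph{Analyzed GCN:}
Fix a self-loop strength $c\in\R$ and a regularization strength $r>0$. The output of the network is $h(w)=N^{-1}(\tilde A+c\sqrt N I)Xw$. The trained weights $\bar w$ minimize
\[
\sum_{i\in R}l(y_ih_i(w))+r\sum_\nu\gamma(w_\nu).
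\]
The loss $l:\R\to[0,\infty)$ is convex. The regularization $\gamma:\R\to[0,\infty)$ is strictly convex and attains its minimum, so $\bar w$ exists and is unique. Write $\bar h=h(\bar w)$. With $\hat R=R$ for train and $\hat R=R'$ for test, the errors and accuracies are
\[
E_{\rm train/test}=\E\,\frac1{|\hat R|}\sum_{i\in\hat R}l(y_i\bar h_i),\qquad
\mathrm{Acc}_{\rm train/test}=\E\,\frac1{|\hat R|}\sum_{i\in\hat R}\mathbf 1\{y_i\bar h_i>0\}.
\]

\section{Asymptotic performances of the GCN}
\label{sec:results}
We first describe the scalar problem of \cite{dz}. Let $u,\varsigma,\xi,\zeta,\chi$ be standard Gaussians, $y$ a uniform sign and $t$ a Bernoulli variable of mean $\rho$, all independent. The variable $t$ marks the train nodes; averaging over it is the operator $\mathcal P$ of \cite{dz}. The order parameters are $m,Q,V,\hat m,\hat Q,\hat V$, each with an index $w$ or $\sigma$. Set
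\[
\omega_\sigma=\sqrt\mu\,m_wy+\sqrt{Q_w}\,\chi,\qquad
\omega_h=\lambda m_\sigma y+\sqrt{Q_\sigma}\,\zeta,\qquad
b=\hat m_\sigma y+\hat Q_\sigma^{1/2}\xi .
\]
Let $w^*$ and $(h^*,\sigma^*)$ maximize the potentials
\begin{align*}
\psi_w(w)&=-r\gamma(w)-\tfrac12\hat V_ww^2+(\hat m_wu+\hat Q_w^{1/2}\varsigma)w,\\
\psi_{\rm out}(h,\sigma)&=-t\,l(yh)-\tfrac12\hat V_\sigma\sigma^2+b\sigma
-\frac{(h-c\sigma-\omega_h)^2}{2V_\sigma}-\frac{(\sigma-\omega_\sigma)^2}{2V_w}.
\end{align*}
In terms of the residuals $p^*=(\sigma^*-\omega_\sigma)/V_w$ and $q^*=(h^*-c\sigma^*-\omega_h)/V_\sigma$, the self-consistent equations of \cite{dz} read
\begin{equation}\label{eq:system}
\begin{aligned}
m_w&=\alpha^{-1}\E\,uw^*, & Q_w&=\alpha^{-1}\E(w^*)^2, & V_w\hat Q_w^{1/2}&=\alpha^{-1}\E\,\varsigma w^*,\\
m_\sigma&=\E\,y\sigma^*, & Q_\sigma&=\E(\sigma^*)^2, & V_\sigma\hat Q_\sigma^{1/2}&=\E\,\xi\sigma^*,\\
\hat m_w&=\sqrt\mu\,\E\,yp^*, & \hat Q_w&=\E(p^*)^2, & \hat V_wQ_w^{1/2}&=-\E\,\chi p^*,\\
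\hat m_\sigma&=\lambda\,\E\,yq^*, & \hat Q_\sigma&=\E(q^*)^2, & \hat V_\sigma Q_\sigma^{1/2}&=-\E\,\zeta q^*.
\end{aligned}
\end{equation}
For a \emph{solution} we require only what gives a meaning to the equations as written in \cite{dz}: the $V$, $Q$ and $\hat Q$ are positive, and the maximizers exist and are unique.

\begin{result}[Performances on the CSBM]\label{res:csbm}
For any solution of \eqref{eq:system}, the GCN trained on the CSBM satisfies
\[
E_{\rm train}\to\E[l(yh^*)\mid t=1],\quad
\mathrm{Acc}_{\rm train}\to\PP(yh^*>0\mid t=1),\quad
\mathrm{Acc}_{\rm test}\to\PP(yh^*>0\mid t=0).
\]
If $l(x)=O(1+x^2)$, then also $E_{\rm test}\to\E[l(yh^*)\mid t=0]$.
\end{result}

\begin{result}[Performances on the GLM--SBM]\label{res:glm}
The same holds on the GLM--SBM with the following changes. Take $\mu=0$ and, with $\eta_w=\alpha m_w^2/Q_w<1$,
\[
\PP(y=\pm1\mid\chi)=\frac12\Big(1\pm\erf\frac{m_w\chi}{\sqrt{2(Q_w/\alpha-m_w^2)}}\Big),\qquad
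g(\chi)=\frac{e^{-\eta_w\chi^2/(2(1-\eta_w))}}{\sqrt{2\pi(1-\eta_w)/\alpha}}.
\]
Replace the equations for $\hat m_w$ and $\hat V_w$ by
\begin{equation}\label{eq:glm}
\hat m_w=\E\sum_{y=\pm1}y\,g(\chi)\,p^*,\qquad
\hat V_wQ_w^{1/2}=-\E\,\chi p^*+m_w\hat m_wQ_w^{-1/2}.
\end{equation}
\end{result}

The statements of \cite{dz} take for granted that the system has one solution. We prove this as well, although the two results above do not depend on it.

\begin{result}[Existence and uniqueness]\label{res:exist}
In both models the system has at most one solution. It has one if $\gamma$ is minimal at $0$ and $l$ is differentiable at $0$ with $l'(0)<0$.
\end{result}
All these conditions hold for the square, logistic and hinge losses with $\gamma(x)=x^2/2$.

\paragraph{Outline of the proof:}
The network maps $w$ to $\sigma=Xw/\sqrt N$, and $\sigma$ to $h$. Each map is an explicit part plus a random matrix. To show that a set is unlikely to meet the graph of such a matrix, it suffices to show that it is unlikely to meet the cone
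\begin{equation}\label{eq:cone}
\cC(\xi,\zeta)=\big\{(x,z):\ \big\|z-\|x\|\zeta\big\|\le\ip{\xi}{x}\big\},
\end{equation}
where $\xi$ and $\zeta$ are Gaussian vectors (appendix~\ref{sec:cones}). We form vectors whose coordinates are independent copies of the starred variables, including a subgradient $v^*\in r\partial\gamma(w^*)$. On the two cones the self-consistent equations imply, up to $o(1)$,
\[
\ip{q^*}{h}\le\ip{p^*}{\sigma}\le\ip{v^*}{w}
\]
(appendix~\ref{sec:fixed}). By convexity no point then has a smaller objective than $(w^*,\sigma^*,h^*)$, and the equality cases show that a point that does as well is close to it. The same inequalities for the transposed matrices show that the trained network does as well (appendix~\ref{sec:conv}).

\section{Consequences}
The proof gives more than the averages. Let $t_i=\mathbf 1\{i\in R\}$ and $\bar\sigma=X\bar w/\sqrt N$.

\begin{result}[Concentration and Gaussian equivalence]\label{res:conc}
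In the setting of Results \ref{res:csbm} and \ref{res:glm}, let $\phi$ be bounded and Lipschitz and $\epsilon>0$. The probability that $N^{-1}\sum_i\phi(t_i,y_i,\bar\sigma_i,\bar h_i)$ differs from $\E\,\phi(t,y,\sigma^*,h^*)$ by more than $\epsilon$ is exponentially small in $N$. All the limits are unchanged if $\tilde A$ is replaced by $\lambda yy^T/\sqrt N$ plus a matrix of independent standard Gaussians.
\end{result}
The first claim is step 2 of appendix~\ref{sec:conv}. For the second, the same proof applies with Lemma~\ref{lem:gordon} in place of Lemma~\ref{lem:bern}. The equivalence does not extend to the test error of every convex loss, as we show in appendix~\ref{sec:counter}.

\begin{result}[A growth condition is necessary]\label{res:counter}
Take the CSBM with $\lambda=\mu=c=0$, $l(x)=e^{(1-x)^2}$ and $\gamma(x)=x^2/2$. If $r$ is large and $d/N$ is a small enough constant, then $\E[l(yh^*)\mid t=0]$ is finite, while $E_{\rm test}=\infty$ for all large $N$.
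\end{result}

\section{Conclusion}
We proved the replica formulae for the single-layer GCN by reading the self-consistent equations as a certificate of optimality. Two questions remain. The first is the test error for losses such as $e^{-x}$, whose growth lies between those of Results \ref{res:csbm} and \ref{res:counter}; the three other formulae do cover these losses. The second is the range $1\ll d\ll N$, to which \cite{dz} expects the formulae to extend.

\appendix
\section{Proof of Results \ref{res:csbm} and \ref{res:glm}}

\subsection{A common form for the two models}
On both $\R^N$ and $\R^M$ we use $\ip{x}{x'}=N^{-1}\sum_ix_ix_i'$, the associated norm $\|x\|$, and $\|x\|_1=N^{-1}\sum_i|x_i|$. For vectors, ``bounded'' and $o(1)$ refer to $\|\cdot\|$. Constants $C$ do not depend on $N$. A sequence of events is \emph{rare} if its probability is at most $e^{-N/C}$ for some $C$ and all large $N$.

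Condition on $R$ and $R'$. Put $F=X/\sqrt N$ and $B=\tilde A/\sqrt N+cI$. Training minimizes $H(w,BFw)$, where
\[
H(w,h)=\cR(w)+\cL(h),\qquad \cR(w)=\frac rN\sum_\nu\gamma(w_\nu),\qquad \cL(h)=\frac1N\sum_it_il(y_ih_i).
\]
We split the two matrices as
\[
F=F_0+\Gamma\Pi,\qquad B=B_0+G,\qquad B_0\sigma=c\sigma+\lambda\ip{y}{\sigma}y .
\]
On the CSBM we set $a=y$, $F_0w=\sqrt\mu\ip{u}{w}a$ and $\Pi=I$. On the GLM--SBM the vector $a=Fu/\|u\|$ is standard Gaussian and independent of $u$, and $y=\sign a$. There we set $F_0w=\ip{u}{w}a/\|u\|$ and let $\Pi$ project on $u^\perp$; the unused action of $\Gamma$ on $u$ is drawn afresh.

We call $(u,a)$ the \emph{signal}. Given the signal, $\Gamma$ and $G$ are independent, $\Gamma$ has independent $\mathcal N(0,1/N)$ entries, and $G$ has independent centered entries with
\begin{equation}\label{eq:G}
|G_{ij}|\le CN^{-1/2},\qquad \E\,G_{ij}^2=N^{-1}+O(N^{-3/2}).
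\end{equation}
Such matrices have operator norm at most $C(1+s)$ with probability at least $1-2e^{-s^2N}$ \cite[Theorem 4.4.5]{versh}. In particular $F$ and $B$ are bounded outside a rare event.

\subsection{From matrices to cones}\label{sec:cones}
Let $\gr J=\{(x,Jx)\}$ denote the graph of a matrix $J$. In this subsection $\xi$ and $\zeta$ are independent standard Gaussian vectors, independent of the matrices, and $\cC$ is the cone \eqref{eq:cone}. The first lemma is Gordon's escape argument \cite{gordon88}.

\begin{lemma}\label{lem:gordon}
If $\Gamma$ has independent $\mathcal N(0,1/N)$ entries and $S$ is compact, then
\[
\PP(S\text{ meets }\gr\Gamma)\le2\,\PP(S\text{ meets }\cC(\xi,\zeta)).
\]
\end{lemma}
\begin{proof}
Gordon's theorem \cite{gordon85} says the following. Let $Y_{s,q}$ and $Y'_{s,q}$ be continuous Gaussian processes on a product of compact sets, with the same means. Suppose $\mathrm{Cov}(Y_{s,q},Y_{s',q'})\ge\mathrm{Cov}(Y'_{s,q},Y'_{s',q'})$, with equality when $s=s'$. Then $\PP(\min_s\max_qY\le0)\le\PP(\min_s\max_qY'\le0)$.

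For $s=(x,z)\in S$, $\|q\|=1$ and an independent standard Gaussian $g_0$, take
\[
Y=\ip{q}{\Gamma x-z}+g_0\|x\|/\sqrt N,\qquad Y'=\ip{q}{\|x\|\zeta-z}-\ip{\xi}{x}.
\]
The covariances differ by $N^{-1}(1-\ip{q}{q'})(\|x\|\|x'\|-\ip{x}{x'})$, so the theorem applies. If $S$ meets $\gr\Gamma$ and $g_0\le0$, then $\min\max Y\le0$. Finally $\min\max Y'\le0$ means that $S$ meets the cone.
\end{proof}

For the Bernoulli matrix we use the hybrid matrices of \cite{ot}. We make the Lindeberg estimate multiplicative, so that it preserves exponentially small probabilities.

\begin{lemma}\label{lem:bern}
Let the $N\times N$ matrix $G$ have independent centered entries satisfying \eqref{eq:G}. For every $L$ there is $L'$ with the following property. For $\delta>0$ put
\[
\cE_\delta(G)=\{(s,Gs+e):\ \|s\|_1,\|e\|_1\le\delta,\ \ \|s\|,\|e\|\le L'\}.
\]
Then, for large $N$ and uniformly over compact sets $S\subset\{\|x\|,\|z\|\le L\}$,
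\[
\PP(S\text{ meets }\gr G)\le e^{o(N)}\,\PP\big(S\text{ meets }\cC(\xi,\zeta)+\cE_\delta(G)\big)+e^{-N/2}.
\]
\end{lemma}
\begin{proof}
Let $\Gamma'$ be an independent $N\times N$ matrix with independent $\mathcal N(0,1/N)$ entries. Choose $C_0$ such that $G$ and $\Gamma'$ have norms at most $C_0$ except with probability $4e^{-N}$. Put $K=N^{1/10}$. For each index set $I$ with $|I|\le L^2N/K^2$, let $S_I$ be the part of $S$ where $|x_j|\le K$ for all $j\notin I$. These $e^{o(N)}$ sets cover $S$, so we fix $I$ and take a union bound at the end.

Let $\eta=\delta/(2C_0+4)$ and let $T\subset S_I$ be an $\eta$-net with $|T|\le e^{CN}$. For a matrix $J$ define
\[
Z(J)=\sum_{(x,z)\in T}\exp\Big(\beta\sum_i\Big[\frac\delta2-\sqrt{\eta^2+(Jx-z)_i^2}\Big]\Big),\qquad \Psi=\frac Z{1+Z}.
\]
If $S_I$ meets $\gr G$ and $G$ has norm at most $C_0$, some point of $T$ has $\|Gx-z\|\le(C_0+1)\eta$. Then $\Psi(G)\ge1/2$. In the other direction, if $\|Jx-z\|_1>\delta$ on all of $T$, then $\Psi(J)\le|T|e^{-\beta\delta N/2}\le e^{-N}$, for a large constant $\beta$.

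Let $\psi$ be $\Psi$ as a function of a single entry $J_{ij}$ with $j\notin I$. Since $|x_j|\le K$, the $k$-th derivative of $Z$ in this entry is at most $CK^kZ$ in absolute value, for $k\le3$. Hence $|\psi^{(k)}|\le CK^k\psi$, and in particular $\psi(\tau)\le e^{CK|\tau|}\psi(0)$. By Taylor's formula and \eqref{eq:G}, both $\E\,\psi(G_{ij})$ and $\E\,\psi(\Gamma'_{ij})$ equal
\[
\psi(0)+\psi''(0)/(2N)+O(K^3N^{-3/2})\,\psi(0).
\]
Their ratio is thus $1+O(K^3N^{-3/2})$. Exchange these entries one at a time. The resulting matrix $G'$ has the columns of $G$ in $I$ and those of $\Gamma'$ elsewhere, and
\[
\E\,\Psi(G)\le e^{CK^3\sqrt N}\,\E\,\Psi(G')\le e^{o(N)}\big[\PP(\exists(x,z)\in T:\|z-G'x\|_1\le\delta)+e^{-N}\big].
\]
For such a point put $s=x\mathbf 1_I$ and $e=z-G'x$, so that $z-Gs-e=\Gamma'(x-s)$. We have $\|s\|_1\le L^2/K\le\delta$. When the norm bounds hold, also $\|s\|,\|e\|\le L':=(1+2C_0)L$. So $S-\cE_\delta(G)$ meets $\gr\Gamma'$, and we conclude by Lemma~\ref{lem:gordon}, conditionally on $G$.
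\end{proof}

\subsection{The self-consistent equations as a certificate}\label{sec:fixed}
We say that $(x,z;\hat x,\hat z)$, with $x,\hat x\ne0$, is \emph{matched} to $(\xi,\zeta)$ if for some $V,\hat V>0$
\begin{equation}\label{eq:match}
z=\|x\|\zeta+V\hat x,\qquad \hat z=\|\hat x\|\xi-\hat Vx,\qquad
\ip{\xi}{x}=V\|\hat x\|,\qquad \ip{\zeta}{\hat x}=-\hat V\|x\|.
\end{equation}
Three facts follow at once: $(x,z)\in\cC(\xi,\zeta)$; $\ip{\hat z}{x}=\ip{\hat x}{z}$; and the \emph{transposed} quadruple $(\hat x,\hat z;-x,-z)$ is matched to $(-\zeta,\xi)$. The next lemma is the core of the proof.

\begin{lemma}\label{lem:ray}
Consider bounded sequences of vectors. Suppose that $(x^*,z^*;\hat x^*,\hat z^*)$ satisfies \eqref{eq:match} up to $o(1)$, with fixed $V,\hat V>0$ and $\|x^*\|$ bounded away from zero. If $(x,z)\in\cC(\xi,\zeta)$, then
\[
\Delta:=\ip{\hat z^*}{x}-\ip{\hat x^*}{z}\ge-o(1).
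\]
If $\Delta\to0$, then $(x,z)=\kappa(x^*,z^*)+o(1)$ with $\kappa=\|x\|/\|x^*\|$.
\end{lemma}
\begin{proof}
Put $f=z-\|x\|\zeta$, so that $\|f\|\le\ip{\xi}{x}$. By \eqref{eq:match},
\[
\Delta=\hat V\big(\|x\|\|x^*\|-\ip{x}{x^*}\big)+\big(\|\hat x^*\|\ip{\xi}{x}-\ip{\hat x^*}{f}\big)+o(1).
\]
Both brackets are non-negative by Cauchy--Schwarz. If the first tends to zero, then $x=\kappa x^*+o(1)$, and so $\|f\|\le\ip{\xi}{x}=\kappa V\|\hat x^*\|+o(1)$. If the second does too, then $\ip{\hat x^*}{f}=\kappa V\|\hat x^*\|^2+o(1)$. Expanding the square gives $\|f-\kappa V\hat x^*\|\to0$.
\end{proof}

We now fix a solution of the system and show that it consists of two matched quadruples. We use the symbols $\ip{\cdot}{\cdot}$, $H$, $F_0$, $B_0$, $\Pi$ for scalar random variables too, reading $N^{-1}\sum_i$ as $\E$ and $N^{-1}\sum_\nu$ as $\alpha^{-1}\E$. Put $v^*=\hat m_wu+\hat Q_w^{1/2}\varsigma-\hat V_ww^*$. The first-order conditions for the potentials are
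\begin{equation}\label{eq:foc}
v^*\in r\partial\gamma(w^*),\qquad -q^*\in ty\,\partial l(yh^*),\qquad p^*=cq^*+b-\hat V_\sigma\sigma^*.
\end{equation}
We claim that, for a standard Gaussian $\chi'$ independent of $(t,a,\xi,\zeta)$,
\begin{equation}\label{eq:two}
\begin{aligned}
(\Pi w^*,\ \sigma^*-F_0w^*;\ p^*,\ v^*-F_0^Tp^*)&\quad\text{is matched to }(\varsigma,\chi')\text{ with }V_w,\hat V_w,\\
(\sigma^*,\ h^*-B_0\sigma^*;\ q^*,\ p^*-B_0q^*)&\quad\text{is matched to }(\xi,\zeta)\text{ with }V_\sigma,\hat V_\sigma.
\end{aligned}
\end{equation}

\paragraph{CSBM:} Take $\chi'=\chi$ and $a=y$. The identities in \eqref{eq:two} restate \eqref{eq:system}, the definitions of $p^*,q^*,v^*$ and the last equation of \eqref{eq:foc}.

\paragraph{GLM--SBM:} Only the first line changes. Let $\theta=m_w\sqrt{\alpha/Q_w}$ and $\theta'=\sqrt{1-\theta^2}$. With $a,\chi'$ independent standard Gaussians, the pair $y=\sign a$, $\chi=\theta a+\theta'\chi'$ has the prescribed law, and $\omega_\sigma=F_0w^*+\|\Pi w^*\|\chi'$. The Gaussian $\chi''=\theta'a-\theta\chi'$ is independent of $\chi$, and $\E[\chi''\mathbf 1\{y=\pm1\}\mid\chi]=\pm\theta'g(\chi)/\sqrt\alpha$. So \eqref{eq:glm} reads
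\[
\E\,\chi''p^*=\theta'\hat m_w/\sqrt\alpha,\qquad \E\,\chi p^*=\theta\hat m_w/\sqrt\alpha-\hat V_wQ_w^{1/2}.
\]
Rotating back to $(a,\chi')$ gives $\sqrt\alpha\,\E\,ap^*=\hat m_w-\alpha m_w\hat V_w$ and $\E\,\chi'p^*=-\hat V_w\|\Pi w^*\|$. Since $w^*=\Pi w^*+\alpha m_wu$, these are the second and the fourth identity of \eqref{eq:match}. The third is unchanged.

\paragraph{Positivity of $\hat V_\sigma$ and $\hat V_w$:} Since $\psi_{\rm out}$ has a unique maximizer at $t=0$, we have $U:=(\hat V_\sigma+1/V_w)^{-1}>0$. Solving the last equation of \eqref{eq:foc} for $\sigma^*$ gives
\begin{equation}\label{eq:prox}
h^*=\omega+(V_\sigma+c^2U)q^*,\qquad
p^*=\frac U{V_w}(b+cq^*-\hat V_\sigma\omega_\sigma),\qquad
\omega:=\omega_h+cU\Big(b+\frac{\omega_\sigma}{V_w}\Big).
\end{equation}
Thus $h^*$ is the image of $\omega$ by the proximal map of $(V_\sigma+c^2U)\,t\,l(y\,\cdot)$. This map is non-decreasing, $1$-Lipschitz and onto, so $q^*$ is non-increasing in $\omega$. At $t=1$ it is not constant in $\omega$: otherwise $l\ge0$ would be affine, hence constant, and $\hat Q_\sigma=0$. Therefore $\E\,\zeta q^*<0$, that is $\hat V_\sigma>0$. Then $p^*$ is strictly decreasing in $\omega_\sigma$, so $\E\,\chi'p^*<0$, that is $\hat V_w>0$. This proves \eqref{eq:two}.

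The potentials are therefore strongly concave, and the starred variables grow at most linearly in the Gaussians. By \eqref{eq:foc}, $r\gamma(w^*)\le r\gamma(0)+v^*w^*$ and $t\,l(yh^*)\le l(0)-q^*h^*$, so these two grow at most quadratically.

\subsection{Convergence of the trained network}\label{sec:conv}
\paragraph{Typical sequences:}
Draw independent standard Gaussian vectors $\varsigma\in\R^M$ and $\chi',\xi,\zeta\in\R^N$. Define vectors $w^*,v^*,\sigma^*,h^*,p^*,q^*$ coordinate by coordinate from the scalar formulae, using the actual $u$, $a$ and $t$. A sequence of realizations, along a subsequence of $N$, is \emph{typical} if:
\begin{enumerate}
\item the joint empirical laws of all these coordinates, over the weights and over the nodes, converge to the scalar laws weakly and with second moments, and $\cR(w^*)$ and $\cL(h^*)$ converge to their scalar values;
\item $G$ is bounded, and $x=G^Tq^*$ and $x=G\sigma^*$ satisfy $\lim_{K\to\infty}\limsup_N\|x\mathbf 1_{|x|>K}\|=0$.
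\end{enumerate}
These properties follow from countably many conditions, each of which fails only on a rare event, by Bernstein's inequality. For the second property, note that given the signal and the starred vectors, $x$ has independent coordinates with sub-Gaussian norm at most $C\|q^*\|$ or $C\|\sigma^*\|$.

Along a typical sequence \eqref{eq:two} holds up to $o(1)$. Moreover, if $x$ is any of the vectors above, then
\begin{equation}\label{eq:dust}
\ip{x}{e}\to0\quad\text{whenever $e$ is bounded and }\|e\|_1\to0,
\end{equation}
because $|\ip{x}{e}|\le K\|e\|_1+\|x\mathbf 1_{|x|>K}\|\,\|e\|$.

\paragraph{Configurations:}
A primal configuration is a triple $(w,\sigma,h)$. A dual configuration is a triple $(q,p,z)$, to which we attach $v=F_0^Tp+\Pi z$. A configuration is \emph{real}, or \emph{$\delta$-virtual}, if its two pairs lie in the following sets.
\[
\begin{array}{llll}
 & \text{pair} & \text{real} & \delta\text{-virtual}\\ \hline
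\text{primal} & (\Pi w,\ \sigma-F_0w) & \gr\Gamma & \cC(\varsigma,\chi')\\
 & (\sigma,\ h-B_0\sigma) & \gr G & \cC(\xi,\zeta)+\cE_\delta(G)\\ \hline
\text{dual} & (p,\ z) & \gr\Gamma^T & \cC(-\chi',\varsigma)\\
 & (q,\ p-B_0q) & \gr G^T & \cC(-\zeta,\xi)+\cE_\delta(G^T)
\end{array}
\]
Real configurations satisfy $\sigma=Fw$ and $h=B\sigma$, or $p=B^Tq$ and $v=F^Tp$.

\begin{lemma}\label{lem:seq}
Let $S_{N,\delta}$ be compact sets of primal configurations, or of dual ones, that depend only on the signal and lie in a ball of fixed radius. Suppose that for no $\delta>0$ the event ``$S_{N,\delta}$ contains a real configuration'' is rare. Then, along some typical sequence and with $\delta\to0$, the set $S_{N,\delta}$ contains a $\delta$-virtual configuration. Up to $o(1)$, these configurations satisfy
\begin{equation}\label{eq:chain}
\ip{q^*}{h}\le\ip{p^*}{\sigma}\le\ip{v^*}{w}\quad\text{(primal)},\qquad
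\ip{q}{h^*}\le\ip{p}{\sigma^*}\le\ip{v}{w^*}\quad\text{(dual)}.
\end{equation}
\end{lemma}
\begin{proof}
Condition on the signal. Given $G$, apply Lemma~\ref{lem:gordon} to the first pairs of those configurations of $S_{N,\delta}$ whose second pair is real. Then, given $(\varsigma,\chi')$, apply Lemma~\ref{lem:bern} to the second pairs of those whose first pair is in its cone. It follows that for no $\delta$ the event ``$S_{N,\delta}$ contains a $\delta$-virtual configuration'' is rare. For $\delta=1/k$ this event therefore contains, for arbitrarily large $N$, a realization that meets the first $k$ conditions of typicality. This gives the sequence.

Each inequality in \eqref{eq:chain} is Lemma~\ref{lem:ray} for a quadruple of \eqref{eq:two} or for its transpose. For the first primal pair we use $(I-\Pi)(v^*-F_0^Tp^*)=o(1)$. By \eqref{eq:dust}, the terms from $\cE_\delta$ change $\Delta$ by $o(1)$.
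\end{proof}

Let $H^*$ be the scalar value of $H(w^*,h^*)$. Until step 3, $\bar w$ denotes the minimizer of $H(w,BFw)$ on the ball $\|w\|\le L_0:=Q_w^{1/2}+1$, and $\bar H$ the minimum.

\paragraph{Step 1, upper bound on the minimum:}
By optimality there is $\bar q$ with $-\bar q_i\in t_iy_i\,\partial l(y_i\bar h_i)$ such that $\bar w$ minimizes $\cR(w)-\ip{\bar v}{w}$ on the ball, where $\bar v=F^TB^T\bar q$. Since $\ip{\bar q}{\bar h}=\ip{\bar v}{\bar w}$, we get
\[
\bar H=D(\bar q,\bar v),\qquad D(q,v):=\inf_{\|w\|\le L_0,\ h}\big\{H(w,h)+\ip{q}{h}-\ip{v}{w}\big\}.
\]
Outside a rare event $\bar q$ is bounded. If $l(x)=O(1+x^2)$ this is clear, since the subgradients of $l$ are then $O(1+|x|)$. Other losses are treated in appendix~\ref{sec:general}.

Fix $\epsilon>0$ and suppose that $\{\bar H\ge H^*+\epsilon\}$ is not rare. Apply Lemma~\ref{lem:seq} to the dual configurations in a large ball with $D(q,v)\ge H^*+\epsilon$. This set is compact because $D$ is upper semicontinuous. By \eqref{eq:chain},
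\begin{equation}\label{eq:dual}
D(q,v)\le H(w^*,h^*)+\ip{q}{h^*}-\ip{v}{w^*}\le H^*+o(1),
\end{equation}
a contradiction. So $\{\bar H\ge H^*+\epsilon\}$ is rare for every $\epsilon>0$.

\paragraph{Step 2, identification of the minimizer:}
Let $\Phi$ be one of $\|w\|$, $\|\sigma\|$, $\cL(h)$, $H(w,h)$ and $N^{-1}\sum_i\phi(t_i,y_i,\sigma_i,h_i)$ with $\phi$ bounded and Lipschitz. Let $\Phi^*$ be its scalar value. We show that $\{|\Phi(\bar w,\bar\sigma,\bar h)-\Phi^*|\ge\epsilon\}$ is rare. Suppose it is not. By step 1, Lemma~\ref{lem:seq} then applies to the primal configurations in a large ball with $H\le H^*+\delta$ and $|\Phi-\Phi^*|\ge\epsilon$. As $\ip{v^*}{w^*}=\ip{q^*}{h^*}+o(1)$ by \eqref{eq:two}, the virtual configurations satisfy
\begin{align*}
o(1)\ge H(w,h)-H(w^*,h^*)={}&\big[\cR(w)-\cR(w^*)-\ip{v^*}{w-w^*}\big]\\
&+\big[\cL(h)-\cL(h^*)+\ip{q^*}{h-h^*}\big]+\big[\ip{v^*}{w}-\ip{q^*}{h}\big]+o(1).
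\end{align*}
The first two brackets are non-negative by \eqref{eq:foc}, and the third is at least $-o(1)$ by \eqref{eq:chain}. So all three tend to zero, and both primal inequalities in \eqref{eq:chain} are tight. We go through the network from $w$ to $h$.

The first bracket is at least $rN^{-1}\sum_\nu\big[\gamma(w_\nu)+\gamma(w^*_\nu)-2\gamma(\frac{w_\nu+w^*_\nu}2)\big]$. By strict convexity, the summand is bounded away from zero on compact sets that avoid the diagonal. Since $\|w\|$ and $\|w^*\|$ are bounded, $\|w-w^*\|_1\to0$. By \eqref{eq:dust}, $\ip{u}{w-w^*}\to0$, so $F_0(w-w^*)$ and $(I-\Pi)(w-w^*)$ are $o(1)$.

The equality case of Lemma~\ref{lem:ray} gives $(\Pi w,\sigma-F_0w)=\kappa(\Pi w^*,\sigma^*-F_0w^*)+o(1)$. Comparing the first components in $\|\cdot\|_1$ shows $\kappa\to1$. Hence $w=w^*+o(1)$ and $\sigma=\sigma^*+o(1)$.

For the second pair the equality case gives
\[
(\sigma-s,\ h-B_0\sigma-Gs-e)=\kappa'(\sigma^*,\ h^*-B_0\sigma^*)+o(1),\qquad \|s\|_1,\|e\|_1\to0.
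\]
Then $s=(1-\kappa')\sigma^*+o(1)$, which forces $\kappa'\to1$ and $\|s\|\to0$. Hence $h=h^*+e+o(1)$, and $\|h-h^*\|_1\to0$. The second bracket and \eqref{eq:dust} give $\cL(h)-\cL(h^*)\to0$. So $\Phi\to\Phi^*$ in every case, a contradiction.

\paragraph{Step 3, errors and accuracies:}
By step 2, $\|\bar w\|<L_0$ outside a rare event, and then $\bar w$ is the global minimizer by convexity. So step 2 holds for the trained weights, which we call $\bar w$ again. In particular, for a uniformly chosen node $i$, the vector $(t_i,y_i,\bar\sigma_i,\bar h_i)$ converges in law to $(t,y,\sigma^*,h^*)$. The nodes outside $R$ are exchangeable, so the train and test quantities are expectations given $t_i=1$ and $t_i=0$.

Given $(t,y)$, the variable $\omega$ of \eqref{eq:prox} has a positive density. So $h^*$ has no atom at $0$ when $t=0$, nor when $t=1$ if $l$ is differentiable at $0$. This gives the accuracies; a kink at $0$ is treated in appendix~\ref{sec:general}.

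We always have $H(\bar w,\bar h)\le H(0,0)\le C$. So $\cL(\bar h)$ is bounded, and $E_{\rm train}$ converges by step 2.

Since $\gamma$ grows at least linearly, the same bound gives $\|\bar w\|_1\le C$, hence $\|\bar w\|\le C\sqrt N$ and $\E\|\bar\sigma\|^8\le CN^4$. Rare events are thus negligible in the lower moments: $\E\|\bar\sigma\|^4=O(1)$ and $\E\,\bar\sigma_i^2\to Q_\sigma$. Together with the convergence in law, this makes $\bar\sigma_i^2$ uniformly integrable. For $i\notin R$, training does not use row $i$ of $G$. This row is independent of $\bar\sigma$ given the signal, so $\E(G\bar\sigma)_i^4\le C\,\E\|\bar\sigma\|^4$. Therefore the square of $\bar h_i=c\bar\sigma_i+\lambda\ip{y}{\bar\sigma}y_i+(G\bar\sigma)_i$ is uniformly integrable on the test nodes, and $E_{\rm test}$ converges if $l(x)=O(1+x^2)$. \qed

\subsection{Losses with fast growth or a kink at the origin}\label{sec:general}
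We settle the two points deferred above. Neither arises for the square, logistic or hinge loss.

\paragraph{Fast growth:}
We bound $\bar q$ by a net argument for compressible vectors, as in \cite{rv}. In $D(\bar q,\bar v)=\bar H\ge0$, try $h=-\sign\bar q$ and $w$ a small fixed multiple of $\sign\bar v$. This gives $\|\bar q\|_1+\|\bar v\|_1\le C$. So it suffices to find $\delta>0$ such that, outside a rare event, no unit vector $q$ has both $\|q\|_1\le\delta$ and $\|F^TB^Tq\|_1\le\delta$.

Fix a unit vector $q$. Given the signal, $p=B^Tq$ has independent coordinates with variance $1+o(1)$ and bounded fourth central moments. By the Paley--Zygmund and Hoeffding inequalities, $\|p\|\ge1/C$ outside a rare event. Next, $F^Tp=\|p\|(x+su)$ for a scalar $s$, where $x=\Gamma^Tp/\|p\|$ is standard Gaussian and independent of $u$. Also $\|x+su\|_1\ge\min_\pm N^{-1}\sum_\nu|x_\nu|\mathbf 1\{\pm x_\nu u_\nu>0\}$. Hence $\PP(\|F^TB^Tq\|_1\le\epsilon)\le e^{-\epsilon N}$ for large $N$, with $\epsilon>0$ independent of $q$.

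A unit vector with $\|q\|_1\le\delta$ is within $\sqrt\delta$ of a vector with at most $\sqrt\delta N$ non-zero entries. So for any $\eta>0$ these unit vectors have an $\eta$-net of size at most $e^{\epsilon N/2}$, once $\delta$ is small. A union bound concludes, as $F$ and $B$ are bounded outside a rare event.

\paragraph{A kink at the origin:}
Suppose $l'(0^-)<l'(0^+)$. We first show that the empirical law of $(t_i,y_i,\bar q_i)$ converges in probability to the law of $(t,y,q^*)$. Otherwise, since $D(\bar q,\bar v)=\bar H$ concentrates at $H^*$, Lemma~\ref{lem:seq} applies to the dual configurations in a large ball with $D\ge H^*-\delta$ for which some fixed bounded Lipschitz test function is off by at least $\epsilon$.

Both inequalities in \eqref{eq:dual} are then tight. By the first, $h^*$ minimizes $\cL(h)+\ip{q}{h}$ up to $o(1)$. By the second and Lemma~\ref{lem:ray}, $\|q-\kappa q^*\|_1\to0$ for a bounded $\kappa$. So at all but $o(N)$ train nodes, $q_i=\kappa q_i^*+o(1)$ and $y_ih_i^*$ minimizes $l(x)+y_iq_ix$ up to $o(1)$. Take $x_0$ where $l'(x_0)$ exists and is not zero. Given $t=1$ the law of $yh^*$ has full support, so we can choose such nodes with $y_ih_i^*\to x_0$. Both $-y_iq_i$ and $-y_iq_i^*$ then tend to $l'(x_0)$. Hence $\kappa\to1$, a contradiction.

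On a train node, $y_i\bar h_i>0$ implies $-y_i\bar q_i\ge l'(0^+)$. The first condition is open and the second is closed. So all limit points of $\mathrm{Acc}_{\rm train}$ lie between $\PP(yh^*>0\mid t=1)$ and $\PP(-yq^*\ge l'(0^+)\mid t=1)$. These two events differ by a single value of $y\omega$, so they have the same probability. \qed

\section{Existence and uniqueness of the solution}
We prove Result~\ref{res:exist}. Weight variables now live in $L^2(u,\varsigma)$ and node variables in $L^2(t,a,\chi',\xi,\zeta)$.

\paragraph{Uniqueness:}
Take two solutions. Use the one with the larger value of $H$ as the starred one, and let $(w,\sigma,h)$ come from the other. By \eqref{eq:two} its pairs lie in the two cones. The argument of step 2, now without error terms, gives $(w,\sigma,h)=(w^*,\sigma^*,h^*)$. So the two solutions share $V_\sigma q^*$. The proximal map is Lipschitz and onto, so with positive probability $t=1$ and $l'(yh^*)$ exists and is not zero. On this event both solutions have $q^*=-yl'(yh^*)$. They therefore share $V_\sigma$ and $q^*$, and \eqref{eq:two} determines the rest.

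\paragraph{A convex program:}
The rewriting in appendix~\ref{sec:fixed} is reversible. It thus suffices to find variables that satisfy \eqref{eq:two} and the two inclusions in \eqref{eq:foc}. Following the method of \cite{mrsy,cmw,bk}, we minimize $H(w,h)$ over $(w,\sigma,h)$ and real $s_1,s_2$, subject to
\[
\|e_1\|\le\ip{\varsigma}{w},\qquad \|e_2\|\le\ip{\xi}{\sigma},\qquad \|\Pi w\|\le s_1,\qquad \|\sigma\|\le s_2,
\]
where $e_1=\sigma-F_0w-s_1\chi'$ and $e_2=h-B_0\sigma-s_2\zeta$. There is a strictly feasible point with $H<\infty$: take $w=\sign\varsigma$, $s_1$ large, $\sigma=s_1\chi'+\epsilon\xi$ with $\epsilon$ small, $s_2$ large, and $h$ a truncation of $B_0\sigma+s_2\zeta$.

Feasible points with $H\le C$ form a bounded set. Indeed, they have $\|w\|_1\le C$, so all their norms are $O(1+n)$ with $n=s_1+s_2$. If $n\to\infty$, then $w/n$ tends weakly to zero. The constraints give in turn $\sigma=s_1\chi'+o(n)$, $s_2\ge n/3$ and $h=cs_1\chi'+s_2\zeta+o(n)$. Then $\cL(h)\ge|l'(0)|\,\E\,t\max(-yh,0)\to\infty$, which is impossible.

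Since $H$ is convex and lower semicontinuous, a minimizer exists. By strict feasibility the four constraints have Lagrange multipliers $\beta_1,\beta_2,\tau_1,\tau_2\ge0$, and a constraint with a positive multiplier is tight \cite[\S8.3]{luen}. The constraints are continuous, so the sum rule for subgradients gives
\begin{gather*}
v:=F_0^Tp+\beta_1\varsigma-n_1\in r\partial\gamma(w),\qquad -q\in ty\,\partial l(yh),\qquad p=B_0q+\beta_2\xi-n_2,\\
\tau_1=-\ip{\chi'}{p},\qquad \tau_2=-\ip{\zeta}{q}.
\end{gather*}
Here $p,q,n_1,n_2$ are subgradients of $\beta_1\|\cdot\|$ at $e_1$, of $\beta_2\|\cdot\|$ at $e_2$, of $\tau_1\|\Pi\,\cdot\|$ at $w$ and of $\tau_2\|\cdot\|$ at $\sigma$. If the four multipliers and the four vectors $e_1,e_2,\Pi w,\sigma$ are non-zero, these conditions are exactly the required ones, with
\[
V_w=\|e_1\|/\beta_1,\qquad V_\sigma=\|e_2\|/\beta_2,\qquad \hat V_w=\tau_1/\|\Pi w\|,\qquad \hat V_\sigma=\tau_2/\|\sigma\|.
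\]

\paragraph{Non-degeneracy:}
We exclude the vanishing cases in order.
\begin{enumerate}
\item If $w=0$, the constraints give $h=cs_1\chi'+s_2\zeta$. By Jensen's inequality the origin is also a minimizer, and we write the conditions there. They give $q=-l'(0)ty$, $\tau_2=0$, $p=B_0q+\beta_2\xi$ and $\tau_1=0$. So $\beta_1\ge\|p\|\ge\beta_2\ge\|q\|>0$, and $v$ is an unbounded variable. But $\partial\gamma(0)$ is bounded.
\item If $\beta_1=0$, then $p=0$, $\tau_1=0$ and $v=0$, so $w=0$.
\item If $\Pi w=0$, then $w$ is a non-zero multiple of $u$, so $v$ is a function of $u$. As $\beta_1>0$, this forces $\tau_1>0$ and $s_1=0$. The constraints give $\sigma=F_0w\ne0$ and $h=B_0\sigma+s_2\zeta$ with $s_2>0$. Then $q=-tyl'(yh)$, $n_2$ and $p$ do not involve $\chi'$, so $\tau_1=0$, a contradiction.
\item Now $n_1=\hat V_w\Pi w$ with $\hat V_w\ge0$. The inclusion for $v$ makes $w$ a non-decreasing, unbounded function of $\varsigma$. So $\|e_1\|=\ip{\varsigma}{w}>0$ and $p=e_1/V_w\ne0$. Also $\beta_2>0$, since $\beta_2=0$ gives $q=0$, $\tau_2=0$ and $p=0$.
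\item If $\sigma=0$, then $h=s_2\zeta$, and neither $p=e_1/V_w$ nor $q=-tyl'(yh)$ involves $\xi$. As $\beta_2>0$, this forces $\tau_2>0$ and $s_2=0$. Then $q=-l'(0)ty$, so $\tau_2=0$, a contradiction.
\item Now $n_2=\hat V_\sigma\sigma$ with $\hat V_\sigma\ge0$. If $e_2=0$, then $h=B_0\sigma+s_2\zeta$, and the equation $e_1/V_w+\hat V_\sigma\sigma-B_0q=\beta_2\xi$ makes $\sigma$ a non-decreasing, unbounded function of $\xi$. So $\|e_2\|=\ip{\xi}{\sigma}>0$, a contradiction.
\item Finally \eqref{eq:prox} holds with $\omega_\sigma=F_0w+s_1\chi'$, $\omega_h=\lambda\ip{y}{\sigma}y+s_2\zeta$ and $b=\lambda\ip{y}{q}y+\beta_2\xi$, where $s_1,s_2>0$. The monotonicity argument that follows \eqref{eq:prox} gives $\tau_2>0$, and then $\tau_1>0$. \qed
\end{enumerate}

\section{A loss with infinite test error}\label{sec:counter}
We prove Result~\ref{res:counter}. By Result~\ref{res:exist} the system has a solution, which does not depend on $d$. From $r\|\bar w\|^2/2\le l(0)$ and step 2 we get $Q_\sigma\le C/r$. Fix $r$ so large that $Q_\sigma<1/2$. At $t=0$ we have $h^*=Q_\sigma^{1/2}\zeta$, so the predicted test error is finite.

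Here $F=\Gamma$ and $B=G$. Let $P$ project on the orthogonal complement of the rows $G_k$, $k\in R$. The weights $\bar w$ depend on $\Gamma$ only through $(I-P)\Gamma$. So for a test node $i$, given $y$, $A$ and $(I-P)\Gamma$, the output $\bar h_i$ is Gaussian with variance $\|\bar w\|^2\,G_iPG_i^T$.

The uniform average of $G_iPG_i^T$ over the $2^N$ possible rows $A_i$ is at least $\operatorname{tr}P/(4d)\ge(N-|R|)/(4d)$. Each of these rows has positive probability, independently of $(P,\bar w)$. Also $\|\bar w\|^2\ge Q_w/2$ outside a rare event. If $d/N$ is small, the variance therefore exceeds $1/2$ with positive probability. On this event the conditional mean of $e^{(1-y_i\bar h_i)^2}$ is infinite. \qed

\end{document}
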